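# LIMITATIONS ON INDUCTIVE LEARNING WITH A FIXED VOCABULARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dietterich showed by counting that at most about $2^m$ concepts can be learned exactly from $m$ random examples. This paper studies what a learner needs in order to reach that limit.

Our main theorem constructs a distribution on $\mathbb R^d$, known to the learner, under which a halfspace drawn from a suitable prior looks like noise. Its labels on $o(d/\log d)$ random examples are statistically indistinguishable from coin flips. With up to $d/(16\log_2 d)$ examples, no algorithm beats guessing by more than $O(\sqrt{(\log d)/d})$. These sample sizes are optimal up to the logarithm, whereas the standard hard distributions give only about $\sqrt d$. For decision lists over $d$ Boolean features we obtain $d^{1-o(1)}$.

It follows that one threshold unit over $O(m\log m)$ suitably chosen fixed terms, trained by exhaustive search, attains the counting bound for exact learning within a constant factor at any fixed confidence. In contrast, every deterministic algorithm that thresholds a linear function of the labels, such as ridge regression with any fixed kernel, misses the bound by a factor exponential in $m$. This last result assumes that at most half of all examples are seen, that the confidence is at least $2/3$, and that the required accuracy on unseen examples exceeds chance by a constant.

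## INTRODUCTION

Must a learner invent new terms in order to extract a full bit from every example? Can concepts as simple as halfspaces be as unpredictable as arbitrary ones?

The first question comes from Dietterich (1989). He bounded the number of concepts that any algorithm can learn from $m$ examples, found three standard algorithms to be far below the bound, and asked how much room remained for methods that construct new terms. Almuallim and Dietterich (1992) approached the bound with algorithms designed for that purpose. For exact learning, a random code attains it within a constant factor, as is familiar from the erasure channel. None of this says whether an ordinary representation of modest size can do the same.

That issue leads to the second question. If $m$ labels are to identify about $2^m$ concepts, then the labels must be spread almost evenly over all $2^m$ possibilities. The sample must look like noise until the concept is nearly determined. Parity functions behave in this way, but halfspaces seem poorly suited to it. There are $2^d$ mutually orthogonal parities on $d$ bits, while a theorem of Forster (2002) permits only $O(d^2)$ mutually orthogonal halfspaces in $\mathbb R^d$ under any distribution.

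The classical lower bounds for halfspaces use a shattered set (Ehrenfeucht, Haussler, Kearns, and Valiant, 1989) or a spherically symmetric distribution (Long, 1995). They exclude accurate learning from $o(d)$ examples. They leave much more room for weak learning, the task of merely beating chance (Goldman, Kearns, and Schapire, 1995). On a shattered set, memorization gains an advantage of order $m/d$. Under a Gaussian, about $\sqrt d$ examples already reveal that a halfspace is present (Balcan, Blais, Blum, and Yang, 2012; Kong and Valiant, 2018). Nearly linear and linear lower bounds have been proved for distribution-free testing of halfspaces, in which the distribution is hidden from the algorithm (Blais, Ferreira Pinto, and Harms, 2021; Chen, Ferreira Pinto, Harms, Patel, and Servedio, 2026). In Dietterich's setting the distribution is known.

We first construct a known distribution under which halfspaces look like noise for a number of random examples of order $d/\log d$. Next, we give a version for decision lists that loses a factor $d^{o(1)}$. Finally, we prove an upper bound for algorithms that are linear in the labels, valid for every choice of features under the conditions given in the abstract.

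## NOTATION

Let $U=\{0,1\}^n$ and $N=2^n$. A *concept* is a function $c:U\to\{-1,+1\}$. The *correlation* $\rho(c,c')$ is the average of $c(x)c'(x)$ over $U$. The *error* of a hypothesis $h$ is the fraction of $U$ that it misclassifies, namely $(1-\rho(h,c))/2$. We write $\lg$ for $\log_2$ and $H$ for binary entropy.

A training set consists of a uniformly random $m$-element set $S\subseteq U$ together with its labels. An algorithm *wins* on $c$ and $S$ if its error is at most $\epsilon$. Following Dietterich (1989), it *FAC-learns* $c$ if it wins with probability at least $1-\delta$. Let $F_A(m,\epsilon,\delta)$ count the concepts that algorithm $A$ FAC-learns. Dietterich's counting bound is

$$F_A(m,\epsilon,\delta)\le \frac{2^mB}{1-\delta},\qquad\text{where } B=\sum_{i\le \epsilon N}\binom{N-m}{i}.$$

For exact learning, $\epsilon=0$ and $B=1$.

A *vocabulary* is a list of *terms* $\phi_1,\dots,\phi_d:U\to\mathbb R$, fixed before any data are seen. A *threshold concept* is the sign of a nowhere-zero function $\sum_i w_i\phi_i$. Learning threshold concepts therefore means learning halfspaces in $\mathbb R^d$ under the known distribution of $(\phi_1(x),\dots,\phi_d(x))$. Our lower bounds allow the learner to see $x$ as well.

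Theorems 1 and 2 also hold, with the same proofs, when the examples are drawn independently.

## HALFSPACES THAT LOOK LIKE NOISE

Think of an example as a position together with a string of bits. At each position, a concept will choose a sign and a parity function of the bits. We call the index of that parity the *offset*. Two concepts are then correlated only at positions where their offsets coincide.

With $P$ positions and $P$ offsets, a separate term for every pair would require $P^2$ terms. We instead share one term among all pairs with the same sum. This works provided that the offsets never decrease. The remaining task is to find a random nondecreasing sequence that seldom meets an independent copy of itself.

**Theorem 1** *Let $d\ge2^{11}$, $n\ge2\lg d$, and $M=\lfloor d/(16\lg d)\rfloor$. There is a vocabulary of $d$ real-valued terms with the following properties.*

*(a) There is a prior on its threshold concepts such that, for every $m\le M$, the labeled training set is within total variation distance $\sqrt{m/(8M)}$ of a training set labeled by fair coins. Moreover, every algorithm given $m\le M$ examples has expected error at least*
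$$\frac12-\frac1{2\sqrt M}.$$

*(b) For every integer $1\le k\le M$ there is a set $C$ of $2^k$ threshold concepts, any two of which disagree on more than a quarter of $U$, such that:*

- *If $m\le k$, every algorithm has expected error at least $\frac12-\frac12\sqrt{2^{m-k}+3/M}$ on a uniformly random member of $C$.*
- *If $k\le m\le2M$, each target in $C$ is the only member of $C$ consistent with the training set, with probability at least $1-2^{k+3-m}$.*

Part (b) describes a learning curve that falls from near chance to near zero within a bounded number of examples.

We prove the theorem through three lemmas. Call a prior *$M$-diffuse* if two independent draws satisfy
$$\mathbb E\,e^{2M\rho(c,c')}\le2.$$
By Jensen's inequality, this property is preserved when $M$ is decreased. The first lemma is an application of the standard second-moment method and of random coding with expurgation.

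**Lemma 1** *If a prior is $M$-diffuse and $M\ge8$, then it satisfies (a), and its support contains sets $C$ satisfying (b).*

Proof:

Let $q(c,c')$ be the probability that $c$ and $c'$ agree on $S$. Then
$$2^m q(c,c')\le(1+\rho(c,c'))^m\le e^{m\rho(c,c')}. \tag{1}$$

Let $\mathbb E_0$ denote expectation when the label vector $y$ consists of fair coins. The likelihood ratio of $c$ is $\Lambda_c=2^m\mathbf 1[y=c|_S]$, and $\mathbb E_0\Lambda_c\Lambda_{c'}=2^mq(c,c')$. For $\Lambda=\mathbb E_c\Lambda_c$ and $m\le M$, inequality (1) and Jensen's inequality give
$$\mathbb E_0\Lambda^2\le2^{m/(2M)}\le1+\frac m{2M}.$$
The total variation distance is $\frac12\mathbb E_0|\Lambda-1|\le\sqrt{m/(8M)}$.

Now let $h$ be the output of an algorithm. If the algorithm is randomized, replace $h(x)$ by its mean. For any prior,
$$\mathbb E\,\rho(h,c)=\mathbb E_0\mathbb E_x\big[h(x)\,\mathbb E_c[c(x)\Lambda_c]\big].$$
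Since $|h|\le1$, the Cauchy–Schwarz inequality yields
$$\big(\mathbb E\,\rho(h,c)\big)^2\le\mathbb E_{c,c'}\big[\rho(c,c')\,2^mq(c,c')\big]. \tag{2}$$
For $m\le M$, inequality (1) and the bound $u\le e^{u-1}$ show that
$$\rho\,2^mq\le\max(\rho,0)\,e^{M\rho}\le\frac{e^{2M\rho}}{eM}. \tag{3}$$
The right side of (2) is therefore at most $1/M$. This proves (a).

For (b), draw $2^{k+1}$ concepts $c_a$ independently. For each $a$, the sum $\sum_{b\ne a}e^{2M\rho(c_a,c_b)}$ has expectation less than $2^{k+2}$. By Markov's inequality, there is an outcome in which at least half of these sums are at most $2^{k+3}$. Keep $2^k$ of the corresponding concepts and call them $C$. Then
$$\sum_{c'\in C\setminus\{c\}}e^{2M\rho(c,c')}\le2^{k+3}\quad\text{for every }c\in C. \tag{4}$$
Any two retained draws have correlation at most $(M+3)(\ln2)/(2M)<1/2$. Hence they are distinct and disagree on more than a quarter of $U$.

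For $m\le k$, apply (2) to the uniform prior on $C$. The pairs with $c=c'$ contribute $2^{m-k}$. By (3) and (4), the other pairs contribute at most $8/(eM)\le3/M$. This proves the first assertion of (b).

For $m\le2M$, inequality (4) and the concavity of $u^{m/(2M)}$ give $\sum_{c'\ne c}e^{m\rho(c,c')}\le2^{k+3}$. By (1) and a union bound, another member of $C$ agrees with $c$ on $S$ with probability at most $2^{k+3-m}$. □

We now construct the vocabulary. Let $P=2^\ell$. Read the first $2\ell$ bits of an example as a position $p\in\{1,\dots,P\}$ and a string $z\in\{0,1\}^\ell$, and ignore the other bits. Let $\chi_0,\dots,\chi_{P-1}$ be the $\pm1$-valued parity functions of $z$, which are mutually orthogonal. For $1\le i\le2P-1$, put
$$\phi_i(p,z)=\begin{cases}4^{-(i-p)^2}\chi_{i-p}(z)&\text{if }0\le i-p<P,\\0&\text{otherwise.}\end{cases}$$
The quadratic exponent is the usual lifting to a parabola. It allows one term to dominate at each position.

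**Lemma 2** *For all integers $0\le o_1\le\dots\le o_P<P$ and all signs $s_1,\dots,s_P$, the function $c(p,z)=s_p\chi_{o_p}(z)$ is a threshold concept.*

Proof:

The indices $i_r=r+o_r$ are strictly increasing. Give term $i_r$ the weight $s_r4^{u_r}$ and all other terms weight zero, where $u_1=0$ and
$$u_{r+1}-u_r=i_{r+1}^2-i_r^2-(2r+1)(i_{r+1}-i_r).$$
Put $E_r(p)=u_r-(i_r-p)^2$. At position $p$, term $i_r$ contributes at most $4^{E_r(p)}$ in absolute value. Term $i_p$ contributes exactly $4^{E_p(p)}s_p\chi_{o_p}(z)$. Direct calculation gives
$$E_{r+1}(p)-E_r(p)=(i_{r+1}-i_r)(2p-2r-1).$$
This is at least $1$ when $r<p$ and at most $-1$ when $r\ge p$. Hence $E_r(p)\le E_p(p)-|r-p|$.

The other terms together contribute at most $2\sum_{t\ge1}4^{-t}=2/3$ times as much as term $i_p$ in absolute value. So term $i_p$ determines the sign. □

The next lemma uses the idea of an *unpredictable path*, introduced in percolation theory by Benjamini, Pemantle, and Peres (1998) and sharpened by Häggström and Mossel (1998). Such a path receives a little fresh randomness at every scale. We prove the finite version that we need.

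**Lemma 3** *Let $\ell\ge4$. There is a random integer sequence $0\le o_1\le\dots\le o_P<P$ such that the number $L$ of positions at which two independent copies agree satisfies*
$$\mathbb E\binom Lr\le(2\ell^2)^r\quad\text{for every }r\ge0.$$

Proof:

Let $v(p)$ be the largest power of two dividing $p$. Choose $\xi_p$ independently and uniformly from $\{0,\dots,\lceil v(p)/\ell\rceil-1\}$, and set $o_p=\xi_1+\dots+\xi_p$. Since $\sum_{p\le P}v(p)=P(\ell/2+1)\le P\ell$, we have $o_P<P$.

Condition on an independent copy $o'$, and consider positions $0\le p<p+g\le P$. Among $p+1,\dots,p+g$ there is an integer $t$ with $v(t)>g/2$. Once all increments other than $\xi_t$ are fixed, at most one value of $\xi_t$ makes $o_{p+g}=o'_{p+g}$. Therefore
$$\Pr\big[o_{p+g}=o'_{p+g}\mid o',\xi_1,\dots,\xi_p\big]\le\frac{2\ell}{g}.$$

Consequently, the two sequences agree at all of the positions $g_1,\ g_1+g_2,\ \dots,\ g_1+\dots+g_r$ with probability at most $\prod_a(2\ell/g_a)$. Summing over the gaps gives
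$$\mathbb E\binom Lr\le\Big(2\ell\sum_{g=1}^P\frac1g\Big)^r\le\big(2\ell(1+\ell\ln2)\big)^r\le(2\ell^2)^r.\qquad\square$$

Proof of Theorem 1:

Choose $P=2^\ell$ with $2P\le d<4P$, and pad the vocabulary with zero terms. Draw the offsets as in Lemma 3, and draw independent fair signs. By Lemma 2 this defines a prior on threshold concepts. By orthogonality of the parities,
$$\rho(c,c')=\frac1P\sum_{p:\ o_p=o'_p}s_ps'_p.$$
Let $\theta=2M/P$, so that $\theta\le1/(2\ell)$. Averaging first over the signs and then over the offsets,
$$\mathbb E\,e^{2M\rho}=\mathbb E(\cosh\theta)^L\le\mathbb E(1+\theta^2)^L=\sum_{r\ge0}\theta^{2r}\,\mathbb E\binom Lr\le\sum_{r\ge0}2^{-r}=2.$$
The prior is thus $M$-diffuse. Since $d\ge2^{11}$ implies $M\ge8$, Lemma 1 applies. □

**Corollary 1** *Let $d$, $n$, and $M$ be as in Theorem 1, let $m\le M$, and let $0<\delta<1$. Some algorithm whose hypotheses are threshold concepts over the vocabulary satisfies*
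$$F_A(m,0,\delta)\ge\frac{\delta\,2^m}{16}.$$
*It learns at least this many concepts that pairwise disagree on more than a quarter of $U$.*

Proof:

Put $k=m-\lceil\lg(8/\delta)\rceil$. If $k\le0$, learning a single concept suffices. Otherwise, take $C$ from Theorem 1(b) and return a member of $C$ consistent with the training set whenever there is one. □

The counting bound here is $2^m/(1-\delta)$. Thus $d=O(m\log m)$ terms attain it within a constant factor whenever $n\ge2\lg d$. For large $n$, this condition covers every sample size polynomial in $n$.

At most a logarithmic factor remains to be gained. Threshold concepts have VC dimension at most $d$, so $O(d)$ independent examples suffice for small constant error under every distribution (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989). Also, a class of VC dimension $d$ contains at most $2^{O(d)}$ concepts that pairwise disagree on a quarter of $U$ (Haussler, 1995).

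Table 1 compares the new distribution with the familiar ones. The Gaussian entries come from the test of Kong and Valiant (2018) and from averaging the signed examples. The entries for a shattered set come from repeated examples and memorization.

Table 1: Halfspaces through the origin in $\mathbb R^d$, with independent examples.

| Known distribution | Examples needed to tell the labels from coin flips | Best advantage over chance with $m\le M$ examples |
|---|---|---|
| Gaussian | $O(\sqrt d)$ | $\Omega(\sqrt{m/d})$ |
| Uniform on $d$ shattered points | $O(\sqrt d)$ | $\Omega(m/d)$ |
| Theorem 1 | $\Omega(d/\log d)$ | $O(\sqrt{(\log d)/d})$ |

Abrupt learning curves are already known for Gaussian perceptrons with discrete or sparse weights (Györgyi, 1990; Niles-Weed and Zadik, 2021). The first row of the table applies to those models, so their labels cease to look like noise once $m$ is much larger than $\sqrt d$.

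## DECISION LISTS

The terms in Theorem 1 vary enormously in magnitude, and one might suspect that the theorem depends on this. In fact, Boolean terms do nearly as well.

A *decision list* is a sequence of pairs, each consisting of a Boolean term and a label. It outputs the label of the first true term. All our lists are *complete*, meaning that some term on the list is true at every point. A decision list is both a decision tree and a threshold concept over its terms.

In place of the parabola we use the lattice points on a sphere. This device is due to Behrend (1946), and our use of it resembles the construction of induced matchings by Ruzsa and Szemerédi (1978). Recursion takes the place of the unpredictable path.

**Theorem 2** *For all sufficiently large $d$ and all $n\ge d$, there is a vocabulary of $d$ Boolean terms for which conclusions (a) and (b) of Theorem 1 hold with decision lists as the concepts and with*
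$$M=\Big\lfloor d\cdot2^{-7(\lg d)^{2/3}}\Big\rfloor.$$

Proof:

Let $D$ be the largest integer with $D^3+D^2+1\le\lg d$. We may assume $D\ge6$. Put $G=\{0,\dots,2^D-1\}^D$ and $P=|G|=2^{D^2}$.

The squared length takes at most $D4^D$ values on $G$. Hence there is a set $O\subseteq G$ of at least $P/(D4^D)$ vectors of equal length. Distinct members $o,o'$ of $O$ satisfy
$$\langle o'-o,o\rangle<0. \tag{5}$$

We build a universe, a vocabulary, and a prior in stages $j=0,\dots,D$. At every stage, each concept is a complete decision list and is *balanced*, meaning that its average value is zero.

At stage 0, an example is one bit $x$. The terms are $x$ and its negation, and the concept is $\pm(-1)^x$ with a fair sign.

At stage $j+1$, an example consists of a position $p\in G$ and one stage-$j$ example $x_o$ for each $o\in O$. There is a term $(i,v)$ for each $i\in G+G$ and each stage-$j$ term $v$. It is true when $i-p\in O$ and $v$ is true on $x_{i-p}$.

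To draw a concept, choose $o\in O$ uniformly, and choose an independent stage-$j$ concept $c_p$ for each $p\in G$. The new concept has value $c_p(x_o)$ at position $p$. It is balanced.

To write this concept as a list, order the points $r\in G$ by decreasing $\langle r,o\rangle$, breaking ties arbitrarily. For each $r$, append a block consisting of the list for $c_r$, with every term $v$ replaced by $(r+o,v)$.

At position $p$, block $r$ can contain a true term only if $o'=r+o-p$ belongs to $O$. If $r\ne p$, then (5) gives $\langle r,o\rangle<\langle p,o\rangle$, so block $r$ comes after block $p$. Block $p$ contains a true term and outputs $c_p(x_o)$. The list is therefore correct and complete.

Since $|G+G|\le2^DP$, stage $j$ has at most $d_j=2(2^DP)^j$ terms. The number of bits in an example satisfies $n_0=1$ and $n_{j+1}=D^2+|O|n_j$, so $n_j\le d_j$ by induction. Because $d_D=2^{D^3+D^2+1}\le d$, we can pad the last stage to $d$ terms and $n$ bits.

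It remains to show that the prior is diffuse. At stage $j$, let
$$\psi_j=\mathbb E\exp\big(P^{j-2}\rho(c,c')\big)-1.$$
Then $\psi_0=\cosh(P^{-2})-1\le P^{-4}$.

Two stage-$(j+1)$ concepts with different choices of $o$ have correlation zero, since at each position they apply balanced functions to independent inputs. If the choices agree, their correlation is $P^{-1}\sum_p\rho(c_p,c'_p)$. Thus
$$\psi_{j+1}=\frac{(1+\psi_j)^P-1}{|O|}.$$
If $0\le\psi_j\le1/P$, this is at most $2P\psi_j/|O|\le2D4^D\psi_j\le8^D\psi_j$. By induction,
$$0\le\psi_j\le8^{Dj}P^{-4}\le1/P\qquad(0\le j\le D).$$

The final prior is therefore $M'$-diffuse with $M'=P^{D-2}/2=2^{D^3-2D^2-1}$. Maximality of $D$ gives $\lg d<D^3+4D^2+5D+3$. Hence
$$\lg(d/M')<6D^2+5D+4\le7D^2\le7(\lg d)^{2/3}.$$
So $M\le M'$, and Lemma 1 applies. □

The proof of Corollary 1 now shows that, for $n\ge d$, decision lists over $d=m^{1+o(1)}$ fixed Boolean terms also attain the counting bound for exact learning within a constant factor.

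## AN UPPER BOUND FOR LINEAR RULES

The learner in Corollary 1 searches through its concepts. We now show that a large family of more convenient methods cannot replace this search, whatever vocabulary they use.

A *linear rule* for $S$ assigns an affine function $g_x:\mathbb R^S\to\mathbb R$ to each $x\notin S$. Given labels $y$, it predicts $+1$ at $x$ exactly when $g_x(y)\ge0$. Its coefficients may depend on $S$ and $x$ in any way. Examples include kernel ridge regression, weighted nearest-neighbor voting, and gradient descent on the squared error of a linear model, provided that their settings do not depend on the labels.

Call a deterministic algorithm *$s$-linear* if, for every $S$, there is a list of at most $2^s$ linear rules such that on every labeling its predictions outside $S$ follow one of them. This allows the algorithm to use $s$ bits of information about the labels to choose a kernel or construct new terms.

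**Theorem 3** *For every $\alpha<1/2$ there are $\kappa>0$ and $m_0$ with the following property. Suppose that $m_0\le m\le N/2$, $\epsilon N\le\alpha(N-m)$, and $\delta\le1/3$. Then every $s$-linear algorithm satisfies*
$$F_A(m,\epsilon,\delta)\le2^{s+(1-\kappa)m}B.$$
*Moreover, it FAC-learns at most $2^{s+(1-\kappa)m}$ concepts that pairwise disagree on more than a fraction $2\epsilon$ of $U$.*

The idea is that a linear rule has nearly made up its mind before it sees the last few labels. Varying those labels produces few different predictions, so they cannot each contribute a full bit. For a single prediction, this is related to the noise stability of weighted majority (Peres, 2004). We need an exponential estimate for many predictions at once.

For $y\in\{-1,+1\}^a$ and a set $J$ of coordinates, let $Q(J,y)$ be the face of $[-1,1]^a$ on which the coordinates outside $J$ agree with $y$.

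**Lemma 4** *Let $V\subseteq\mathbb R^a$ be an affine subspace of codimension $k\ge3000$. Let $y$ be a uniform vertex, and let $J$ be an independent uniform set of $b$ coordinates, where $64b^2\le ka$. Then $Q(J,y)$ meets $V$ with probability at most $e^{-k/300}$.*

Proof:

Let $v$ be $y$ minus its orthogonal projection onto $V$. Since $y$ has identity covariance, $\mathbb E\|v\|^2\ge k$.

We use the following inequality of Talagrand (1995). If $f$ is convex and 1-Lipschitz, and $\mu$ is a median of $f(y)$, then
$$\Pr[|f(y)-\mu|\ge t]\le4e^{-t^2/16}.$$
It applies to $f(y)=\|v\|$. Integration gives $\mathbb E(\|v\|-\mu)^2\le64$, so $\mu\ge\sqrt k-8\ge\frac34\sqrt k$. Hence $\|v\|<\sqrt k/2$ has probability at most $4e^{-k/256}$.

Fix $y$ with $\|v\|\ge\sqrt k/2$. If $u\in Q(J,y)\cap V$, then
$$\|v\|^2=\langle v,y-u\rangle\le2\sum_{i\in J}|v_i|.$$
However, the mean of $\sum_{i\in J}|v_i|$ is at most $b\|v\|/\sqrt a\le\|v\|^2/4$.

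Every set $T$ satisfies $\Pr[T\subseteq J]\le(b/a)^{|T|}$. Expanding the product $\prod_i\big(1+(e^{\lambda|v_i|}-1)\mathbf 1[i\in J]\big)$ for $\lambda\ge0$ shows that the moment generating function of the sum is no larger than under independent selection of coordinates. Hoeffding's (1963) bound therefore applies. The sum exceeds its mean by at least $\|v\|^2/4$ with probability at most $e^{-\|v\|^2/8}\le e^{-k/32}$.

The total probability is at most $5e^{-k/256}\le e^{-k/300}$. □

**Lemma 5** *For every $\zeta>0$ there is a positive integer $r$ such that the following holds for all sufficiently large $j$ and all $m\ge rj$. Fix affine functions $g_1,\dots,g_j$ on $\mathbb R^m$. Choose a uniform vertex $y$ and an independent uniform set $J$ of $j$ coordinates. Let $W$ be the number of sign patterns of $(g_1,\dots,g_j)$ on the vertices of $Q(J,y)$, counting zero as positive. Then $\mathbb EW\le2^{\zeta j}$.*

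Proof:

A set $T\subseteq\{1,\dots,j\}$ is *shattered* if the sign patterns take all $2^{|T|}$ values on $T$. Pajor (1985) proved that a family of binary patterns shatters at least as many sets as it has members. So it suffices to bound the expected number of shattered sets.

Choose $0<\beta<1/2$ with $H(\beta)\le\zeta/2$. At most $2^{\zeta j/2}$ sets have size less than $\beta j$. We show that each set $T$ of size $k\ge\beta j$ is shattered with probability at most $2^{-j}$. This gives $\mathbb EW\le2^{\zeta j/2}+1\le2^{\zeta j}$ for large $j$.

Put
$$R=\lceil300/\beta\rceil,\qquad r_0=1,\qquad r_{t+1}=\lceil64/\beta\rceil r_t^2,\qquad r=r_R.$$
Generate $J$ as the last member of a uniformly random chain $J_R\supseteq\dots\supseteq J_0=J$ with $|J_t|=r_tj$. Let $E_t$ be the event that the functions $g_i$, $i\in T$, have both of the following properties:

- They have a common zero in $Q(J_t,y)$.
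- Their coefficient vectors, restricted to $J_t$, are linearly independent.

Then $E_0\subseteq E_1\subseteq\dots\subseteq E_R$.

We claim that shattering implies $E_0$. If $T$ is shattered, the image $Z$ of $Q(J,y)$ under $(g_i)_{i\in T}$ is a compact convex set containing a point of every sign pattern. Given $\lambda\in\mathbb R^T$, take $z\in Z$ that is negative exactly where $\lambda$ is positive. Then $\langle\lambda,z\rangle\le0$. Thus no hyperplane strictly separates $Z$ from the origin, and $0\in Z$.

If the restricted coefficient vectors were dependent, some $\lambda\ne0$ would make $\langle\lambda,\cdot\rangle$ constant on $Z$. Negating $\lambda$ if necessary, assume that it has a positive coordinate. The point $z$ above then gives a negative value, while a point with the opposite pattern gives a nonnegative value. This contradiction proves the claim.

The event $E_{t+1}$ depends only on $J_{t+1}$ and the coordinates of $y$ outside it. Condition on these, and suppose that $E_{t+1}$ holds. The common zeros then form an affine subspace of codimension $k$ in $\mathbb R^{J_{t+1}}$. Lemma 4 applies with $a=r_{t+1}j$ and $b=r_tj$, because $64r_t^2j^2\le\beta r_{t+1}j^2\le ka$. Hence
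$$\Pr[E_t]\le e^{-k/300}\Pr[E_{t+1}].$$
It follows that $\Pr[E_0]\le e^{-Rk/300}\le2^{-j}$. □

Proof of Theorem 3:

We may assume $\alpha\ge0$. Choose $\alpha<\alpha'<1/2$ and put $\zeta=(1-H(\alpha'))/2$. Take $r$ from Lemma 5, and let $j=\lfloor m/r\rfloor$.

Let $C$ be a set of concepts that the algorithm FAC-learns. Let $b$ be the largest number of members of $C$ that are consistent with a single labeled training set and lie within $\epsilon$ of the resulting hypothesis. Always $b\le B$. If the members of $C$ are pairwise more than $2\epsilon$ apart, then $b\le1$. It therefore suffices to prove $|C|\le b\,2^{s+(1-\kappa)m}$.

Choose disjoint uniformly random sets $I,J,K\subseteq U$ of sizes $m-j,j,j$. This is possible because $m\le N/2$. Put $S=I\cup J$ and $S'=I\cup K$. Call $c\in C$ *caught* if the algorithm wins on both $S$ and $S'$, and its hypothesis from $S$ makes at most $\alpha'j$ errors on $K$.

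Both wins occur with probability at least $1-2\delta\ge1/3$. After a win on $S$, the errors occupy at most a fraction $\alpha$ of $U\setminus S$. By Hoeffding's inequality for sampling without replacement, more than $\alpha'j$ of them fall in $K$ with probability at most $e^{-2(\alpha'-\alpha)^2j}$. This is at most $1/6$ for large $m$. So each concept is caught with probability at least $1/6$.

Now count the caught concepts. Fix their labels $y_I$ on $I$. Let $W(y_I)$ be the number of different predictions on $K$ that the algorithm can make from $S$ as the labels on $J$ vary. A caught concept differs from one of these predictions in at most $\alpha'j$ places. Hence its labels on $K$ have at most $W(y_I)2^{H(\alpha')j}$ possibilities.

Each possibility determines all the labels on $S'$ and so accounts for at most $b$ caught concepts. Therefore
$$\frac{|C|}6\le b\,2^{H(\alpha')j}\ \mathbb E\sum_{y_I}W(y_I).$$

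Conditional on $S$ and $K$, the list of linear rules is fixed, and $J$ is a uniform $j$-element subset of $S$. Applying Lemma 5 to each rule bounds the last expectation by $2^{m-j}\cdot2^s\cdot2^{\zeta j}$. Thus
$$|C|\le6b\,2^{s+m-\zeta j}.$$
For large $m$, this gives the result with $\kappa=\zeta/(2r)$. □

The hypotheses of Theorem 3 include the large-$n$ analogue of Dietterich's experiment, in which $m=N/2$, $\epsilon=1/8$, and $\delta=1/10$. The constant $\kappa$ supplied by the proof is very small, and we have not tried to optimize it.

## IMPLICATIONS

These results bear on several points raised by Dietterich (1989).

First, he expected a fixed distribution to require fewer examples than an unknown one. For halfspaces in the worst case, the saving is at most a logarithmic factor. This remains true if the learner who knows the distribution need only beat chance by a suitable constant times $\sqrt{(\log d)/d}$, or need only notice that the labels are not random.

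Second, reaching the counting bound for exact learning does not require new terms. At fixed confidence and in a sufficiently large universe, a threshold unit or decision list over a nearly linear number of terms comes within a constant factor of it. The terms can be chosen before any example arrives.

Third, the method of fitting matters. Under the hypotheses of Theorem 3, no choice of features or kernel brings a linear rule within a subexponential factor of the bound. An algorithm that constructs terms and then fits them by least squares can get that close only if its construction stage uses $\Omega(m)$ bits of information about the labels.

Fourth, the results have limits. The vocabularies are designed for the purpose, the learner in Corollary 1 is not efficient, and Theorems 1 and 2 concern random examples and not queries. Theorem 3 does not settle the performance of ID3, of back-propagation outside the linearized regime, or of support vector machines.

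The main remaining problem is to decide whether the logarithm in Theorem 1 is necessary. We do not know whether, under every known distribution, halfspaces can be distinguished from noise with $o(d)$ examples.

## BIBLIOGRAPHY

Almuallim, H., and Dietterich, T. G. (1992). On learning more concepts. *Proceedings of the Ninth International Conference on Machine Learning.*

Balcan, M.-F., Blais, E., Blum, A., and Yang, L. (2012). Active property testing. *Proceedings of FOCS.*

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32, 331–332.

Benjamini, I., Pemantle, R., and Peres, Y. (1998). Unpredictable paths and percolation. *Annals of Probability*, 26, 1198–1211.

Blais, E., Ferreira Pinto Jr., R., and Harms, N. (2021). VC dimension and distribution-free sample-based testing. *Proceedings of STOC.* arXiv:2012.03923.

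Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36, 929–965.

Chen, X., Ferreira Pinto Jr., R., Harms, N., Patel, S., and Servedio, R. A. (2026). Distribution-free halfspace testing with samples. arXiv:2608.11346.

Dietterich, T. G. (1989). Limitations on inductive learning. *Proceedings of the Sixth International Workshop on Machine Learning.*

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 247–261.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 612–625.

Goldman, S. A., Kearns, M. J., and Schapire, R. E. (1995). On the sample complexity of weakly learning. *Information and Computation*, 117, 276–287.

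Györgyi, G. (1990). First-order transition to perfect generalization in a neural network with binary synapses. *Physical Review A*, 41, 7097–7100.

Häggström, O., and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 26, 1212–1231.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 217–232.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31. arXiv:1805.01626.

Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6, 1556–1559.

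Niles-Weed, J., and Zadik, I. (2021). It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. *Proceedings of COLT.*

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach.* Paris: Hermann.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Ruzsa, I. Z., and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18, 939–945.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 73–205.
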